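\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\AltReg}{\operatorname{Reg}^{\mathrm{alt}}}
\newcommand{\Ldim}{\operatorname{Ldim}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sD}{\mathsf{D}}

\title{Minimax Alternating Regret\\ for Every Class of Binary Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether structure among the experts can reduce alternating regret. Zhang and, concurrently, Tao and Zheng showed that the minimax alternating regret with $d$ experts is $\Theta(\log d)$. For classical regret and for mistake bounds, $\log d$ can be replaced by the Littlestone dimension $L$, which may be finite for an infinite class.

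We show that this replacement fails for alternating regret. For every finite binary class $\cH$, the minimax alternating regret is $\Theta(\log|\cH|)$ once the horizon $T$ reaches $|\cH|$, and for every infinite class it is unbounded. More precisely, for every class and every horizon it equals $2\log N_T(\cH)\pm\order(L)$, where $N_T(\cH)$ is the largest number of hypotheses that $T$ adaptive label queries can distinguish. Each infinite class with $L<\infty$ therefore has minimax alternating regret $2k\log T+\order(1)$ for an integer $1\le k\le L$.

The lower bound holds even for improper learners. It uses short random blocks of losses in which the learner has no profitable bet, although one label occasionally gains a large lead. The upper bound is attained by a proper learner against mixed strategies, so it applies to alternating play in infinite games.
\end{abstract}

\section{Introduction}

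Alternating regret charges each loss to two actions of the learner: the one chosen before the loss is seen and the one chosen just after. It controls convergence to equilibrium when two players take turns updating their strategies~\cite{WTP22,CCK23,HLLZ25}. Zhang~\cite{Zha26} and Tao and Zheng~\cite{TZ26} recently proved that $d$ experts admit $\order(\log d)$ alternating regret at every horizon, and that this is optimal for unrestricted losses.

In a given game or prediction problem, however, the losses are restricted, and counting experts is often wasteful. When the experts form a class $\cH$ of binary functions, the optimal mistake bound is the Littlestone dimension $L\le\log_2|\cH|$~\cite{Lit88}, and the minimax classical regret is $\Theta(\sqrt{LT})$ for $T\ge L$~\cite{BPS09,ABD21}. The halving construction of~\cite{Zha26} is a walk down a Littlestone tree, so on a general class it yields a lower bound of order $L$. This suggests the following question:
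\begin{center}
\emph{For which classes of experts can the $\order(\log d)$ bound on alternating regret be improved?}
\end{center}

\paragraph{Contributions.}
For binary classes and long horizons, we show that there are none. We do so by determining the minimax alternating regret $V_T(\cH)$ of every class up to an additive $\order(L)$. Let $N_T(\cH)$ be the largest number of leaves of a depth-$T$ decision tree that are reached by members of $\cH$.

\begin{theorem}[Informal]
For every binary class $\cH$ and every horizon $T$, we have $V_T(\cH)=\Theta(\log N_T(\cH))$ with universal constants. If the Littlestone dimension $L$ is finite, then
\[
2\log N_T(\cH)-100L\;\le\;V_T(\cH)\;\le\;2\log N_T(\cH)+8L.
\]
\end{theorem}

For example, the subsets of $\mathbb N$ with at most one element can be learned with a single mistake, but their alternating regret is $2\log T+\order(1)$. Our results are organized as follows.

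\begin{itemize}
\item In Section~\ref{sec:lower}, we prove the lower bound. The adversary is oblivious and presents one point per round with a fractional label. The learner may use any predictor with values in $[0,1]$. Sequences labeled by a member of $\cH$ cannot force such a learner beyond $L$, so revealing a perfect expert bit by bit is not enough. Instead, we run a lottery at each node of a decision tree. A lottery takes $\order(1)$ rounds on average and offers the learner no expected profit, yet with probability $\varepsilon$ it puts one label ahead by $\log(1/\varepsilon)-\order(1)$.

\item In Section~\ref{sec:upper}, we prove the upper bound. The learner plays distributions over $\cH$ and the adversary plays distributions over examples, as in a game. We reduce this problem to one with exactly $N_T(\cH)$ experts at an additive cost of $8L$.

\item In Section~\ref{sec:rates}, we classify the possible rates. The regret is bounded, or is $2k\log T+\order(1)$ for a positive integer $k$, or is linear. The worst case over classes of dimension $L$ is $\Theta(L\log(1+T/L))$.
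\end{itemize}

\subsection{Related Works}

\paragraph{Alternating regret.}
After bounds of order $T^{1/3}$ in~\cite{CCK23,HLLZ25}, the bounds $10\log d$ and $8\log d$ for losses in $[-1,1]$ were proved in~\cite{Zha26} and~\cite{TZ26}, respectively. The expert lower bounds in both papers use specially chosen loss vectors, with one expert that is best in every round. Ours applies to any prescribed binary class. For aggregation, we use the centered potential argument of~\cite{TZ26} with a different one-dimensional profile, which gives the constant needed to match our lower bound.

\paragraph{Online classification and infinite games.}
Ben-David, P\'al, and Shalev-Shwartz~\cite{BPS09} simulated a Littlestone class by finitely many experts; see also the sequential covers of~\cite{RST15}. This introduces a factor $\sqrt{\log T}$ in classical regret, which Alon et al.~\cite{ABD21} removed. Our lower bound shows that the corresponding logarithm in alternating regret cannot be removed. The function $N_T$ is the thicket shatter function of Bhaskar~\cite{Bha21}, who showed that its growth exponent is an integer.

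Hanneke, Livni, and Moran~\cite{HLM21} proved a minimax theorem for games of finite Littlestone dimension. Daskalakis and Golowich~\cite{DG22} obtained regret $\widetilde\order(L^{3/4}T^{1/4})$ under simultaneous self-play in such games. Chase and Mehalel~\cite{CM26} combined the minimax theorem with Hedge to obtain a proper learner with $\order(L\log T)$ expected mistakes on realizable sequences. This is the closest precedent for our upper bound, which uses the same two ingredients but allows arbitrary losses.

\paragraph{Martingale transforms.}
Up to alternating signs, the gains in our lottery form a bounded $\pm1$-transform of a supermartingale. The lottery and the aggregation profile are in the spirit of the extremal examples and special functions of Burkholder~\cite{Bur84} and Hammack~\cite{Ham95}. We prove the properties we need directly.

\section{Preliminaries}\label{sec:prelim}

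\paragraph{Notation.}
Logarithms are natural, $[n]=\{1,\dots,n\}$, and $0\log(1/0)=0$. We write $\Delta(A)$ for the finitely supported distributions on a set $A$. Fix a nonempty set $\cX$ and a nonempty class $\cH\subseteq\{0,1\}^{\cX}$. For $G\subseteq\cH$, let $G_{x,y}=\{h\in G:h(x)=y\}$.

\paragraph{Problem setting.}
In round $t\in[T]$, the learner chooses $p_t\in\Delta(\cH)$. The adversary then reveals $\mu_t\in\Delta(\cX\times\{0,1\})$, whose marginal on $\cX$ we denote by $\bar\mu_t$. The loss of a predictor $f:\cX\to[0,1]$ is
\[
\ell_t(f)\triangleq\E_{(x,y)\sim\mu_t}|f(x)-y|.
\]
This is affine in $f$, so we identify a distribution over $\cH$ with its mean. After round $T$, the learner also chooses $p_{T+1}$. Define
\[
\AltReg_T(h)\triangleq\sum_{t=1}^T\bigl(\ell_t(p_t)+\ell_t(p_{t+1})-2\ell_t(h)\bigr),
\qquad
\AltReg_T\triangleq\max_{h\in\cH}\AltReg_T(h).
\]
The value $V_T(\cH)$ is the infimum over learners of the supremum of $\AltReg_T$ over loss sequences. An \emph{improper} learner may choose any function $p_t:\cX\to[0,1]$.

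\paragraph{Shatter function and Littlestone dimension.}
Set $N_0(\emptyset)=0$ and $N_0(G)=1$ for $G\ne\emptyset$, and let
\begin{equation}\label{eq:recursion}
N_n(G)\triangleq\max_{x\in\cX}\bigl(N_{n-1}(G_{x,0})+N_{n-1}(G_{x,1})\bigr).
\end{equation}
By induction, $N_n(G)$ is nondecreasing in both $n$ and $G$, and
\begin{equation}\label{eq:basic}
\min\{n+1,|G|\}\le N_n(G)\le\min\{2^n,|G|\}.
\end{equation}
The Littlestone dimension is $\Ldim(G)=\sup\{n:N_n(G)=2^n\}$, with $\Ldim(\emptyset)=-1$. Throughout, $L=\Ldim(\cH)$.

For nonempty $G$ of finite dimension, the \emph{default label} $m_G(x)$ is a label $y$ that maximizes $\Ldim(G_{x,y})$. This is the prediction of the Standard Optimal Algorithm~\cite{Lit88}. By~\eqref{eq:recursion}, the two restrictions cannot both have the dimension of $G$, so
\begin{equation}\label{eq:drop}
\Ldim\bigl(G_{x,1-m_G(x)}\bigr)\le\Ldim(G)-1.
\end{equation}
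Induction with Pascal's rule then gives the known bound~\cite{Bha21}
\begin{equation}\label{eq:sauer}
N_n(\cH)\le\sum_{i=0}^{L}\binom ni.
\end{equation}
We also need to compare different horizons. The following lemma is proved in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
If $L<\infty$, then $N_{kn}(\cH)\le(8k)^LN_n(\cH)$ for all integers $k,n\ge1$.
\end{lemma}

\section{Alternating Regret for a Class of Binary Experts}

\subsection{Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $L<\infty$ and $T\ge1$. For every learner, possibly randomized and improper, there is an oblivious sequence $\mu_1,\dots,\mu_T$, with each $\bar\mu_t$ a point mass, such that
\[
\E[\AltReg_T]\ge2\log N_T(\cH)-100L.
\]
\end{theorem}

Fix a point $x$ and a default label $b$. For $g\in[-1,1]$, to \emph{play the gain $g$} means to put mass $(1+g)/2$ on the example $(x,1-b)$ and the remaining mass on $(x,b)$. A predictor $f$ then has loss
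\begin{equation}\label{eq:gain}
\frac{1+g}{2}-g\,|f(x)-b|.
\end{equation}
We regard $|f(x)-b|\in[0,1]$ as a bet against the default label. Under alternation, the bet placed at step $s$ earns $g_{s-1}+g_s$ per unit. Bets cannot be negative, so the learner cannot profit when this sum has nonpositive conditional mean. The next lemma shows that the total gain can still be large with a small but useful probability.

\begin{lemma}[Lottery]\label{lem:lottery}
For every $\varepsilon\in[0,1]$, there are random gains $g_1,\dots,g_\tau\in[-1,1]$, where $\tau$ is a stopping time and $g_\tau=0$, and a random bit $B$ with the following properties. Set $g_0=0$.
\begin{enumerate}
\item On $\{\tau\ge s\}$, we have $\E[g_{s-1}+g_s\mid g_1,\dots,g_{s-1}]\le0$.
\item We have $\Pr[B=1]=\varepsilon$, and $\sum_{s=1}^{\tau}g_s\ge\log(1/\varepsilon)-11$ whenever $B=1$.
\item We have $\E[\tau^2]\le10^4$.
\end{enumerate}
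\end{lemma}

The lottery switches between two modes. In one, the total gain climbs in small steps. In the other, the gains oscillate between values near $1$ and $-1$ while the total slowly falls. The steps shrink at higher levels. Large steps at low levels keep a typical lottery short, and small steps at high levels give the sharp coefficient of $\log(1/\varepsilon)$.

\begin{proof}
If $\varepsilon=0$ or $\varepsilon>1/3$, take $\tau=1$, $g_1=0$, and a coin $B$ of bias $\varepsilon$. Otherwise, let $\delta_0=\lambda_0=0$ and $\Pi_{-1}=\Pi_0=1$, and for $j\ge1$ define
\[
\delta_j\triangleq\frac4{j+4},\qquad
\lambda_j\triangleq\sum_{i=1}^j\delta_i,\qquad
\Pi_j\triangleq\prod_{i=1}^j\frac1{1-\delta_i}=\binom{j+4}{4}.
\]
Let $J\ge1$ be the largest integer with $3\Pi_{J-1}\le1/\varepsilon$. The gains are emitted by the following Markov chain, started at $\sU_0$.
\begin{itemize}
\item At $\sU_j$ with $j<J$, emit $\delta_{j+1}$ and move to $\sU_{j+1}$ with probability $\frac{1-\delta_j}{1+\delta_{j+1}}$. Otherwise, emit $-1$ and move to $\sD_j$.
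\item At $\sD_j$ with $j\ge1$, first emit $1-\delta_j$. Then emit $\delta_j$ and move to $\sU_j$ with probability $\frac{\delta_j}{1+\delta_j}$. Otherwise, emit $-1$ and move to $\sD_{j-1}$.
\item At $\sU_J$, emit $-1$, then $0$, and stop. At $\sD_0$, emit $0$ and stop.
\end{itemize}
The chain is finite and $\sD_0$ is reachable from every nonterminal state, so it stops almost surely. On arrival at $\sU_j$, the last gain is $\delta_j$ and the total is $\lambda_j$. On arrival at $\sD_j$, the last gain is $-1$ and the total is $\lambda_j-1$.

The random emission at $\sU_j$ has mean $-\delta_j$, and the one at $\sD_j$ has mean $-(1-\delta_j)$. In both cases the mean cancels the preceding gain. Each deterministic emission either equals $-1$ or follows a gain of $-1$. This proves the first property.

To compute hitting probabilities, define
\[
\phi(\sD_j)\triangleq\sum_{i=1}^j\delta_i\Pi_{i-1},\qquad
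\phi(\sU_j)\triangleq\phi(\sD_j)+\Pi_{j-1}.
\]
For $j\ge1$, we have $\phi(\sU_j)-\phi(\sD_{j-1})=(1+\delta_j)\Pi_{j-1}$. Hence the expected value of $\phi$ after one transition from $\sU_j$ is $\phi(\sD_j)+(1-\delta_j)\Pi_j=\phi(\sU_j)$. From $\sD_j$, it is $\phi(\sD_{j-1})+\delta_j\Pi_{j-1}=\phi(\sD_j)$. Thus $\phi$ is a martingale along the chain, with $\phi(\sU_0)=1$ and $\phi(\sD_0)=0$. Since $\delta_i\Pi_{i-1}\le\delta_i\Pi_i=\Pi_i-\Pi_{i-1}$, we also have $\phi(\sD_{j-1})\le\Pi_{j-1}$, and so $\Pi_{j-1}\le\phi(\sU_j)\le3\Pi_{j-1}$.

A path from a lower level to $\sU_J$ must pass through $\sU_j$. Optional stopping at $\{\sU_j,\sD_0\}$ therefore gives
\begin{align}
\Pr[\text{reach $\sU_j$ from $\sU_0$}]&=\frac1{\phi(\sU_j)}\in\Bigl[\frac1{3\Pi_{j-1}},\frac1{\Pi_{j-1}}\Bigr] &&(1\le j\le J),\label{eq:hit}\\
\Pr[\text{reach $\sU_j$ from $\sD_j$}]&=1-\frac{\Pi_{j-1}}{\phi(\sU_j)}\le\frac23 &&(1\le j<J).\label{eq:return}
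\end{align}
In particular, $\sU_J$ is reached with probability at least $\varepsilon$. If it is reached, set $B=1$ with probability $\varepsilon\phi(\sU_J)$. In all other cases, set $B=0$. Then $\Pr[B=1]=\varepsilon$. Moreover,
\[
\log\Pi_J-\lambda_J\le\sum_{i\ge1}\Bigl(\frac4i-\frac4{i+4}\Bigr)=\frac{25}3,
\]
and $3\Pi_J>1/\varepsilon$. When $B=1$, the total gain is thus
\[
\lambda_J-1\ge\log(1/\varepsilon)-\log3-\frac{28}{3}\ge\log(1/\varepsilon)-11.
\]
This proves the second property.

Finally, let $n_j$ count the visits to $\sU_j$. Level $j$ is entered from below only at $\sU_j$ and from above only at $\sD_j$. Visits to these two states therefore alternate, starting with $\sU_j$. This gives $\tau\le2+3\sum_{j=1}^Jn_j$. By~\eqref{eq:hit} and~\eqref{eq:return}, it also gives $\Pr[n_j\ge k]\le(2/3)^{k-1}/\Pi_{j-1}$. Using $\Pi_{j-1}\ge j^4/24$, we obtain
\[
\E[n_j^2]=\sum_{k\ge1}(2k-1)\Pr[n_j\ge k]\le\frac{15}{\Pi_{j-1}}\le\frac{19^2}{j^4}.
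\]
Minkowski's inequality now yields $\E[\tau^2]^{1/2}\le2+57\pi^2/6<100$.
\end{proof}

We use one lottery for each step of a random walk down an optimal decision tree. The walk ends at a uniformly random reachable leaf, so the expected winnings add up to nearly the entropy of that leaf.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Playing only zero gains produces zero regret. This settles the case $L=0$. It also settles the case $L\ge1$ and $T<200$, where Lemma~\ref{lem:growth} gives $N_T(\cH)\le3200^L$. Assume $L\ge1$ and $n\triangleq\lfloor T/200\rfloor\ge1$.

\paragraph{The construction.}
Set $G_0=\cH$. For $i=1,\dots,n$, let $x_i$ attain the maximum in~\eqref{eq:recursion} for $N_{n-i+1}(G_{i-1})$, and put
\[
b_i\triangleq m_{G_{i-1}}(x_i),\qquad
\varepsilon_i\triangleq\frac{N_{n-i}\bigl((G_{i-1})_{x_i,1-b_i}\bigr)}{N_{n-i+1}(G_{i-1})}.
\]
Block $i$ plays a fresh lottery with parameter $\varepsilon_i$ at the point $x_i$, with default label $b_i$. Let $\tau_i$ and $B_i$ be its length and its bit, and set
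\[
G_i\triangleq\{h\in G_{i-1}:|h(x_i)-b_i|=B_i\}.
\]
Each $G_i$ is nonempty almost surely. Choose $h^\star\in G_n$. The whole construction is independent of the learner.

Conditionally on the earlier blocks, the expected value of $\log N_{n-i+1}(G_{i-1})-\log N_{n-i}(G_i)$ is the binary entropy of $\varepsilon_i$. This is at most $\varepsilon_i\log(1/\varepsilon_i)+\varepsilon_i$. Also, \eqref{eq:drop} gives $\sum_iB_i\le L$. Summing over the blocks, we obtain
\begin{equation}\label{eq:entropy}
\E\sum_{i=1}^n\varepsilon_i\le L,\qquad
\E\sum_{i=1}^n\varepsilon_i\log\frac1{\varepsilon_i}\ge\log N_n(\cH)-L.
\end{equation}

\paragraph{The regret over all blocks.}
For now, let all $n$ blocks finish, extending the learner by a constant predictor after round $T+1$. Within block $i$, let $q_s\in[0,1]$ be the learner's bet at $x_i$ in step $s$. By~\eqref{eq:gain} and $g_0=g_{\tau_i}=0$, this block contributes
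\[
2B_i\sum_{s=1}^{\tau_i}g_s-\sum_{s=1}^{\tau_i}q_s(g_{s-1}+g_s)
\]
to the regret against $h^\star$. Each $q_s$ is chosen before $g_s$ is revealed, and $\tau_i$ is integrable. The second sum therefore has nonpositive expectation. By Lemma~\ref{lem:lottery} and~\eqref{eq:entropy}, the expected regret over all blocks is at least
\[
2\,\E\sum_{i=1}^n\varepsilon_i\Bigl(\log\frac1{\varepsilon_i}-11\Bigr)\ge2\log N_n(\cH)-24L.
\]

\paragraph{Fitting the horizon.}
Pad the sequence with zero gains if it is shorter than $T$, and truncate it otherwise. Let $M=\sum_i(\tau_i-\E[\tau_i\mid\text{earlier blocks}])$. Each conditional mean is at most $100$, and $\E[M^2]\le10^4n$. Since $T\ge200n$ and $(z-a)_+\le z^2/(4a)$ for $a>0$,
\[
\E\Bigl(\sum_{i=1}^n\tau_i-T\Bigr)_+\le\E(M-100n)_+\le\frac{\E[M^2]}{400n}\le25.
\]
Each deleted round contributed at most $2$, so truncation costs at most $50$ in expectation. Since $T\le400n$, Lemma~\ref{lem:growth} gives $2\log N_n(\cH)\ge2\log N_T(\cH)-17L$. The expected regret is thus at least $2\log N_T(\cH)-41L-50$. Some realization of the loss sequence achieves at least this average, which proves the theorem.
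\end{proof}

\subsection{Upper Bound}\label{sec:upper}

The lower bound loses $\order(L)$ in total, and we now show that nothing more is lost. We use two tools, both proved in Appendix~\ref{app:upper}. The first is the finite-expert guarantee of~\cite{Zha26,TZ26} with a smaller constant.

\begin{lemma}\label{lem:aggregate}
There is a deterministic online algorithm that, for all $c_1,\dots,c_T\in[0,1]^N$, produces $w_1,\dots,w_{T+1}\in\Delta([N])$ satisfying
\[
\sum_{t=1}^T\ip{w_t+w_{t+1}}{c_t}\le2\min_{e\in[N]}\sum_{t=1}^Tc_{t,e}+2\log N.
\]
\end{lemma}

The second is a case of the minimax theorem of~\cite{HLM21}. A mixture of hypotheses may fail to imitate the default labels, but then a random query has a comparable chance of reducing the dimension.

\begin{lemma}\label{lem:minimax}
For every nonempty $G$ of finite Littlestone dimension and every $\gamma>0$, there are $p_G\in\Delta(G)$ and $\rho_G\in\Delta(\cX)$ such that, for all $x\in\cX$ and $h'\in G$,
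\[
\Pr_{h\sim p_G}[h(x)\ne m_G(x)]\le\Pr_{x'\sim\rho_G}[h'(x')\ne m_G(x')]+\gamma.
\]
\end{lemma}

\paragraph{Algorithm walkthrough.}
The learner maintains a partition of $\cH$ into cells and assigns $N_T(\cH)$ auxiliary experts to them. An expert in cell $G$ recommends $p_G$. In every round, each cell is split at one point, and its experts are divided among the nonempty parts. By~\eqref{eq:recursion}, for any choice of points this can be done so that
\begin{equation}\label{eq:invariant}
\text{after $t$ rounds, each cell $G$ holds at least $N_{T-t}(G)\ge1$ experts.}
\end{equation}
The splitting point is drawn from a mixture of $\rho_G$ and the two distributions on which the recommendation is evaluated. One point per round suffices, however large their supports are.

\begin{algorithm}[ht]
\caption{Aggregation over random cells}\label{alg:main}
\DontPrintSemicolon
\KwIn{Class $\cH$, horizon $T$, and accuracy $\gamma>0$}
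Put $N=N_T(\cH)$ experts in the cell $\cH$, and set $p_{1,e}=p_{\cH}$ for every $e$.\;
\For{$t=1,\dots,T$}{
Obtain $w_t$ from the algorithm of Lemma~\ref{lem:aggregate}. Play $p_t=\sum_ew_{t,e}p_{t,e}$ and observe $\mu_t$.\;
Split each cell $G$ at a fresh point drawn from $\frac14\bar\mu_{t-1}+\frac14\bar\mu_t+\frac12\rho_G$, where $\mu_0\triangleq\mu_1$. Divide its experts so that~\eqref{eq:invariant} holds.\;
If $t<T$, set $p_{t+1,e}=p_G$, where $G$ is the new cell of $e$. If $t=T$, set $p_{T+1,e}=p_{T,e}$.\;
Pass the costs $c_{t,e}=\max\{\ell_t(p_{t,e}),\ell_t(p_{t+1,e})\}$ to the algorithm of Lemma~\ref{lem:aggregate}.\;
}
Play $p_{T+1}=\sum_ew_{T+1,e}p_{T+1,e}$.\;
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $L<\infty$. The deterministic learner that plays the expected output of Algorithm~\ref{alg:main} satisfies $\AltReg_T\le2\log N_T(\cH)+8L+4\gamma T$ against every adaptive adversary. Consequently,
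\[
V_T(\cH)\le2\log N_T(\cH)+8L.
\]
\end{theorem}

\begin{proof}
Fix $\mu_1,\dots,\mu_T$ and $h^\star\in\cH$. Let $G_t$ be the cell containing $h^\star$ at the start of round $t$. By~\eqref{eq:invariant}, some expert $e^\star$ ends in $G_{T+1}$, and this expert recommends $p_{G_t}$ in each round $t\le T$. The definition of $c_t$ and Lemma~\ref{lem:aggregate} give, for every realization,
\begin{equation}\label{eq:meta}
\AltReg_T(h^\star)\le2\log N_T(\cH)+2\sum_{t=1}^T\bigl(c_{t,e^\star}-\ell_t(h^\star)\bigr).
\end{equation}

Let $E_t=\{x:m_{G_t}(x)\ne h^\star(x)\}$, and let $\nu_t$ be the distribution used to split $G_t$. For $s\in\{t-1,t\}$, the triangle inequality through $m_{G_t}$ and Lemma~\ref{lem:minimax} yield
\[
|\ell_s(p_{G_t})-\ell_s(h^\star)|\le\gamma+\rho_{G_t}(E_t)+\bar\mu_s(E_t).
\]
The two right-hand sides sum to $2\gamma+4\nu_t(E_t)$. Therefore,
\[
\sum_{t=1}^T\bigl(c_{t,e^\star}-\ell_t(h^\star)\bigr)\le2\gamma T+4\sum_{t=1}^T\nu_t(E_t).
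\]
Conditionally on the past, $G_t$ is split at a point of $E_t$ with probability $\nu_t(E_t)$. Whenever this happens, $\Ldim(G_{t+1})<\Ldim(G_t)$ by~\eqref{eq:drop}. Hence $\E\sum_t\nu_t(E_t)\le L$, and~\eqref{eq:meta} gives the stated bound in expectation.

All random choices have finite support. Thus $\E[p_t]$ belongs to $\Delta(\cH)$ and depends only on $\mu_1,\dots,\mu_{t-1}$. Since the losses are affine, playing $\E[p_t]$ achieves the bound for every sequence and every comparator. This learner is deterministic, so the bound also holds against adaptive adversaries. Letting $\gamma\to0$ bounds $V_T(\cH)$.
\end{proof}

\section{Minimax Rates and Alternating Play}\label{sec:rates}

The additive bounds also determine the regret up to a universal factor, including at short horizons.

\begin{theorem}\label{thm:theta}
For every class $\cH$ and every $T\ge1$,
\[
\tfrac1{101}\log N_T(\cH)\le V_T(\cH)\le14\log N_T(\cH).
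\]
The lower bound also holds for randomized improper learners.
\end{theorem}

\begin{proof}
As in the halving argument of~\cite{Zha26}, follow uniformly random labels down a tree of depth $\min\{T,L\}$ all of whose leaves are reached by $\cH$, and then play zero gains. This gives $V_T\ge\min\{T,L\}/2$. Choosing $p_{t+1}$ to minimize $\ell_t$ over $\cH$ gives $V_T\le T$. These bounds suffice when $T\le L$, since then $N_T=2^T$.

When $T>L$, add $200V_T\ge100L$ to the bound of Theorem~\ref{thm:lower} to get $201V_T\ge2\log N_T$. For the upper bound, use $L\le\log_2N_T$ in Theorem~\ref{thm:upper}.
\end{proof}

An additive error of order $L$ in Theorem~\ref{thm:lower} is unavoidable. At $T=L$, we have $V_T\le L$, whereas $2\log N_T>1.38L$.

\begin{corollary}\label{cor:trichotomy}
Every class $\cH$ falls into one of three cases.
\begin{enumerate}
\item If $\cH$ is finite and $T\ge|\cH|$, then $V_T(\cH)=\Theta(\log|\cH|)$ and $V_T(\cH)=2\log|\cH|\pm\order(L)$, with universal constants.
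\item If $\cH$ is infinite and $L<\infty$, then there is an integer $k\in[L]$ such that $V_T(\cH)-2k\log T$ is bounded in $T$.
\item If $L=\infty$, then $T/2\le V_T(\cH)\le T$.
\end{enumerate}
Moreover, for $T\ge L\ge1$, the supremum of $V_T(\cH)$ over classes of dimension $L$ is $2L\log(T/L)\pm\order(L)$, and it is of order $L\log(1+T/L)$.
\end{corollary}

\begin{proof}
In the first case, $N_T=|\cH|$ by~\eqref{eq:basic}. In the second, $N_T=\Theta(T^k)$ by Proposition~\ref{prop:integer}, and $k\ge1$ by~\eqref{eq:basic}. The third case appears in the preceding proof. Finally, \eqref{eq:sauer} gives $N_T\le(eT/L)^L$. The subsets of $\mathbb N$ of size at most $L$ have dimension $L$ and satisfy $N_T\ge\max\{2^L,(T/L)^L\}$.
\end{proof}

The first case has a direct reading in the setting of~\cite{Zha26}. Take any set of loss vectors in $\{-1,1\}^d$ that is closed under negation and on which no two experts coincide. An adversary confined to its convex hull still forces $\Omega(\log d)$ alternating regret for $T\ge d$. Likewise, the bound of~\cite{TZ26} for linear losses on a polytope, which is logarithmic in the number of vertices, has the optimal order at long horizons on every polytope with vertices in $\{0,1\}^n$.

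Because our learner is proper and accepts mixed strategies, it can also be used in games.

\begin{corollary}
Consider a two-player game with arbitrary action sets and losses in $\{0,1\}$. Suppose each player's actions, viewed as loss functions of the opponent's action, form a class of Littlestone dimension at most $L$, where $L\ge1$. Then $T$ rounds of alternating play with the learner of Theorem~\ref{thm:upper} produce an approximate coarse correlated equilibrium with error $\order(L\log(1+T/L)/T)$.
\end{corollary}

\begin{proof}
We use the reduction of~\cite{HLLZ25}. A mixed action of the opponent is a distribution over examples with label $0$. Let the players move in the order $p_1,q_1,p_2,\dots,q_T,p_{T+1}$, and average the $2T$ product distributions $p_t\otimes q_t$ and $p_{t+1}\otimes q_t$. The first player's gain from a fixed deviation is at most its alternating regret divided by $2T$. The same holds for the second player with horizon $T+1$, up to two endpoint terms of size at most $1$. Apply Theorem~\ref{thm:upper} with $\gamma=1/T$ and~\eqref{eq:sauer}. For $T<L$, the claim is trivial.
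\end{proof}

\section{Conclusion}

The minimax alternating regret of a binary class is $2\log N_T(\cH)$ up to an additive term of order $L$. Thus the logarithmic dependence on the number of experts in~\cite{Zha26,TZ26} is necessary on every finite binary class at long horizons, and a horizon-independent bound is impossible on every infinite one. Our lower bound uses fractional labels and the availability of both labels at each point. It remains open to characterize the regret for adversaries restricted to single hard-labeled examples, for general $\{0,1\}$-valued games, and for real-valued classes.

\appendix

\section{Omitted Details in Section~\ref{sec:prelim}}\label{app:growth}

\begin{proof}[Proof of Lemma~\ref{lem:growth}]
We first show, by induction on $r+j$, that for integers $r,j\ge0$ and $k\ge1$,
\begin{equation}\label{eq:prune}
\Ldim(G)\le j\quad\Longrightarrow\quad N_{kr}(G)\le k^jN_{r+j}(G).
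\end{equation}
This is clear if $G$ is empty, if $r=0$, or if $j=0$. Otherwise, expand~\eqref{eq:recursion} $k$ times, each time continuing with the default label of the current subclass. Let $x_1,\dots,x_k$ be the points used. Let $G^{(i)}$ contain the hypotheses that first deviate from these labels at $x_i$, and let $G'$ contain those that never deviate. For an index $i$ that maximizes $N_{kr}(G^{(i)})$,
\[
N_{kr}(G)\le N_{k(r-1)}(G')+kN_{kr}(G^{(i)})
\le k^j\bigl(N_{r+j-1}(G')+N_{r+j-1}(G^{(i)})\bigr).
\]
The second inequality uses the induction hypothesis and $\Ldim(G^{(i)})\le j-1$. The classes $G'$ and $G^{(i)}$ take opposite values at $x_i$, so the last sum is at most $N_{r+j}(G)$. This proves~\eqref{eq:prune}.

Apply~\eqref{eq:prune} to $\cH$ with $2k$ in place of $k$. If $n\ge2L$, then $N_{kn}\le N_{2k(n-L)}\le(2k)^LN_n$. If $n<2L$, then $N_{kn}\le N_{2kL}\le(2k)^LN_{2L}\le(8k)^L$.
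\end{proof}

\section{Omitted Details in Section~\ref{sec:upper}}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:aggregate}]
We adapt the potential argument of~\cite{TZ26}. Define
\[
\psi(r)\triangleq
\begin{cases}
1+r/2,&-1\le r\le0,\\
\exp(r)(1-r/2),&0\le r\le1.
\end{cases}
\]
Its derivative is $1/2$ for $r\le0$ and $\exp(r)(1-r)/2$ for $r\ge0$. Thus $\psi$ is positive, continuously differentiable, nondecreasing, and concave. Moreover, $\psi(r)=\exp(r)\psi(-r)$, and $2\psi'(r)-\psi(r)$ has the sign of $-r$.

Set $c_0=c_{T+1}=\mathbf0$ and $\theta_0=\theta_{T+1}=0$. Write $r_{t,e}=\theta_t-c_{t,e}$ and $S_{t,e}=\sum_{s=0}^tr_{s,e}$. After observing $c_t$, choose $\theta_t\in[0,1]$ so that
\[
\sum_e\exp(S_{t,e})\bigl(2\psi'(-r_{t,e})-\psi(-r_{t,e})\bigr)=0.
\]
Such a value exists because the sum is continuous in $\theta_t$, nonpositive at $0$, and nonnegative at $1$. Define
\[
W_t\triangleq\sum_e\exp(S_{t,e})\psi(-r_{t,e}),\qquad
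w_{t+1,e}\triangleq\frac{2\exp(S_{t,e})\psi'(-r_{t,e})}{W_t}.
\]
Then $w_{t+1}$ is a probability vector and $W_0=N$. For $t\in[T+1]$, the symmetry of $\psi$ and its tangent bound at $-r_{t-1,e}$ give
\[
W_t=\sum_e\exp(S_{t-1,e})\psi(r_{t,e})
\le W_{t-1}\Bigl(1+\tfrac12\ip{w_t}{r_{t-1}+r_t}\Bigr).
\]
Taking logarithms and summing yields
\[
2\log\frac{W_{T+1}}N\le2\sum_{t=1}^T\theta_t-\sum_{t=1}^T\ip{w_t+w_{t+1}}{c_t}.
\]
The claim follows because $\log W_{T+1}\ge S_{T,e}=\sum_{t=1}^T(\theta_t-c_{t,e})$ for every $e$.
\end{proof}

Lemma~\ref{lem:minimax} is due to~\cite{HLM21}. We include a proof of the finitely supported form that we use.

\begin{proof}[Proof of Lemma~\ref{lem:minimax}]
Let $A(h,x)=\mathbf1\{h(x)\ne m_G(x)\}$, extended bilinearly to distributions. Put $\alpha=\sup_\rho\inf_hA(h,\rho)$ and $\beta=\inf_p\sup_xA(p,x)$. It suffices to show that $\beta\le\alpha$.

By von Neumann's theorem, every finite subset of $\cX$ admits a $p$ with $A(p,x)\le\alpha$ on that subset. Likewise, every finite subset of $G$ admits a $\rho$ with $A(h,\rho)\ge\beta$ on that subset. Applying these facts alternately produces $p_1,\rho_1,p_2,\rho_2,\dots$ with $A(p_i,\rho_j)\le\alpha$ for $j<i$ and $A(p_i,\rho_j)\ge\beta$ for $j\ge i$.

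Binary search over $i\in[2^n]$ arranges the $\rho_j$ in a tree of depth $n$. For every path $\sigma\in\{\pm1\}^n$, some $p_i$ satisfies $\sigma_t\bigl(A(p_i,\rho_{\sigma_{<t}})-\frac{\alpha+\beta}2\bigr)\ge\frac{\beta-\alpha}2$ at every step. For uniform $\sigma$, this implies
\[
\frac{n(\beta-\alpha)}2\le\E\max_{h\in G}\sum_{t=1}^n\sigma_tA(h,\rho_{\sigma_{<t}}).
\]
Replace the distribution at each node by a sample from it. By Jensen's inequality, this does not decrease the right-hand side. Fix the samples, and apply the splitting rule~\eqref{eq:invariant} to $G$ with horizon $n$ and the points along the path. Every $h$ then agrees along the path with one of $N_n(G)$ experts whose $t$-th label is determined by $\sigma_{<t}$. The maximal inequality for sub-Gaussian variables bounds the expectation by $\sqrt{2n\log N_n(G)}$. This is $o(n)$ by~\eqref{eq:sauer}, so $\beta\le\alpha$.
\end{proof}

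\section{Omitted Details in Section~\ref{sec:rates}}

The integrality of the following exponent is due to Bhaskar~\cite{Bha21}. We prove the two-sided estimate used in Corollary~\ref{cor:trichotomy}.

\begin{proposition}\label{prop:integer}
If $L<\infty$, then $N_T(\cH)=\Theta(T^k)$ for some $k\in\{0,\dots,L\}$, with constants depending on $\cH$.
\end{proposition}

\begin{proof}
Fix $n\ge1$. Say that every nonempty class has $n$-rank at least $0$. Say that $G$ has $n$-rank at least $j+1$ if there are $n$ labeled examples such that, for each $i\in[n]$, the hypotheses in $G$ that first disagree at the $i$-th example have $n$-rank at least $j$. This notion is monotone under inclusion. By induction and~\eqref{eq:recursion}, $n$-rank at least $j$ implies $N_{jn}(G)\ge n^j$.

Let $k$ be the largest integer such that $\cH$ has $n$-rank at least $k$ for every $n$. Then $k\le L$ by~\eqref{eq:sauer}, and $N_T(\cH)=\Omega(T^k)$. Fix $n$ for which the $n$-rank of $\cH$ is exactly $k$. We show by induction on $j$ that every class $G$ of $n$-rank at most $j$ satisfies $N_T(G)\le C_{n,j}T^j$.

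Take an optimal depth-$T$ tree for $G$, keeping only the nodes reached by some hypothesis. Call a node \emph{high} if the hypotheses reaching it have $n$-rank at least $j$. Ancestors of high nodes are high. Each path contains fewer than $n$ nodes with two high children, since otherwise $G$ would have $n$-rank at least $j+1$. Hence each depth contains at most $2^n$ high nodes.

For $j=0$, all nodes are high and the claim follows. For $j\ge1$, each leaf that is not high lies at or below a first node that is not high. There are at most $2^{n+1}T$ such nodes, and each has at most $C_{n,j-1}T^{j-1}$ leaves in its subtree. This completes the induction.
\end{proof}

\end{document}
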